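\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathscr H}
\newcommand{\UU}{\mathcal U}
\newcommand{\LL}{\mathcal L}
\newcommand{\BB}{\mathcal B}
\newcommand{\KK}{\mathcal K}
\newcommand{\uw}{\underline w}
\newcommand{\one}{\mathbf 1}

\title{A Lindeberg--Feller Theorem for Principal--Agent Problems\\ with Frequent Actions and Separable Effort Costs}
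\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a continuous-time principal--agent model is the limit of discrete-time ones. The agent acts in $n$ periods, chooses effort from a compact subset of $\R^d$ at a cost that is separable from his pay, and is paid once, at the end. The utility of the payment is at least $-M_n$, where $M_n\to\infty$. The signals are arbitrary, provided that they have an asymptotically sufficient statistic with light tails and a Brownian limit. The utilities belong to one of two classes that allow wealth effects. We show that, along subsequences, the principal's value converges to that of a Brownian problem in which she can also raise the agent's effort cost, within a family that does not depend on the utilities. The limit is the usual continuous-time value, for all continuous costs and all preferences in these classes, if and only if the likelihood ratios satisfy a Lindeberg condition weighted by $M_n$. For Gaussian signals this condition is $\log M_n=o(n)$. For a fixed convex cost on a convex effort set, and an agent whose marginal utility is bounded above and away from zero, second-derivative bounds on the value function show that Gaussian signals allow $M_n$ to grow at a small exponential rate.
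\end{abstract}

\section{Introduction}
In a dynamic principal--agent model, an agent repeatedly takes hidden actions, and a principal pays him according to noisy signals of those actions. Actions and observations occur at discrete dates, but the problem is usually solved in continuous time with Brownian noise. This paper asks when that replacement gives the right answer.

The continuous-time model goes back to Holmstr\"om and Milgrom \cite{HM}. Sannikov \cite{San} uses the agent's continuation utility as a state variable, and Cvitani\'c et al.\ \cite{CPT} reduce a general class of contracting problems to stochastic control in this way. The version with a single terminal payment and an effort cost that is separable from it is studied by Cvitani\'c et al.\ \cite{CWZ}.

Convergence of the signals to a Brownian motion does not justify this model. Mirrlees \cite{Mir} shows that, with Gaussian noise and utility unbounded below, a severe fine on a remote tail event gives incentives at almost no cost. M\"uller \cite{Mul} shows that the first best can therefore be approached in the Holmstr\"om--Milgrom model whenever effort is revised at finitely many dates, however close these are. Fudenberg and Levine \cite{FL} find a related sensitivity to the approximating signals in repeated games.

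Positive results are known for particular signal structures. Hellwig and Schmidt \cite{HS} derive the Holmstr\"om--Milgrom model, which has exponential utility, from multinomial models. Biais et al.\ \cite{BMPR} treat a binomial model of cash diversion. The closest work is that of Sadzik and Stacchetti \cite{SS}, on an infinite-horizon model with scalar effort, a risk-neutral principal and a fixed noise distribution rescaled by the period length. They compute the limiting value and show that it depends on the information structure, through the Fisher information when only actions are hidden. We know of no earlier necessary and sufficient condition for convergence over general arrays of signals.

In recent work, Chen et al.\ \cite{CQQ} and Qian and Qiao \cite{QQ} study the degenerate HJB equation of the terminal-payment model, for quadratic and for nonquadratic costs respectively. The second paper proves $W^{2,1}_{\infty,loc}$ regularity by bounding the second derivatives of the value function in terms of its first derivatives. Estimates of this kind are our starting point.

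We consider $n$-period problems with a compact effort set, a continuous effort cost, and a lower bound $-M_n$ on the utility of the payment, where $M_n\to\infty$ and $M_n=\infty$ is allowed. The signals only need to be asymptotically Brownian in the statistical sense of Assumption \ref{as:signal}. The utilities are either those of \cite{QQ} with one growth condition added, or those of a risk-neutral principal and an agent with, for instance, logarithmic utility (Assumption \ref{as:pref}). In this setting we prove three results.
\begin{enumerate}
\item Every limit point of the principal's values is the value of a Brownian problem with one more control: at each instant she may replace the agent's effort cost by a larger one. The available costs are determined by one-period fines and do not depend on the utilities (Theorem \ref{thm:limit}). Thus fines of Mirrlees's type are the only obstruction to convergence.
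\item The values converge to the continuous-time value for all costs and preferences if and only if a weighted Lindeberg condition holds (Theorem \ref{thm:LF}). For a finite effort set, the condition is
\[
nM_n\,\PP_{\lambda'}\big(\log(p_{\lambda'}/p_\lambda)>\epsilon\big)\longrightarrow0\qquad\text{for all efforts }\lambda,\lambda'\text{ and all }\epsilon>0,
\]
where $p_\lambda$ is the density of one period's signal under effort $\lambda$.
\item For a fixed convex cost on a convex effort set and fixed utilities of the first class, convergence persists as long as the events that can carry a significant fine are not too informative (Theorem \ref{thm:threshold}). The tolerance comes from the second-derivative bounds and does not depend on the horizon.
\end{enumerate}

Several ideas in the proofs are borrowed. The quadratic expansion of the one-period problem follows \cite{SS}. The separation between Brownian news, which is used linearly, and rare news, which is used to destroy value, is found for repeated games in Sannikov and Skrzypacz \cite{SaSk}. We compare the discrete problem with smooth supersolutions, in the spirit of Barles and Souganidis \cite{BS}, and obtain these by mollification, as in Krylov \cite{Kr2}. The difficulty here is that continuation utility can make unbounded jumps in both directions, on events where the likelihood ratios are not controlled.

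Section \ref{sec:setup} introduces the discrete and continuous problems. Section \ref{sec:reg} gives the regularity estimates. Section \ref{sec:limit} identifies the limits, and Section \ref{sec:LF} gives the convergence criteria and examples. Section \ref{sec:concl} concludes. Proofs not given in the text are in the appendices.

\section{Model setup}\label{sec:setup}
Subsection \ref{sub:PA} describes the problem with $n$ periods, and Subsection \ref{sub:control} the control problems that appear in the limit. Throughout, $A\subset\R^d$ is a compact set of efforts with at least two points. A \emph{cost} is a continuous function $c:A\to[0,\infty)$ with $\min c=0$. The constant $C$ may change from line to line.

\subsection{Principal--agent problem}\label{sub:PA}
Fix $T>0$ and put $\Delta=T/n$ and $t_k=k\Delta$. In each period the agent chooses $\lambda\in A$. Both parties then observe a signal in a $\sigma$-finite measure space $(S_n,\mu_n)$, whose conditional density given the past is $p_\lambda=p^n_\lambda$. The densities are jointly measurable, and $\lambda\mapsto p_\lambda$ is continuous in $L^1(\mu_n)$. We write $\PP_\lambda$ and $\E_\lambda$ for the one-period law and expectation. A statistic $\chi=\chi_n:S_n\to\R^d$ gives the increment of the output process: $X_0=x$ and $X_{k}=X_{k-1}+\chi(s_k)$, where $s_k$ is the $k$-th signal.

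\begin{assumption}\label{as:signal}
As $n\to\infty$, uniformly in $\lambda,\lambda'\in A$:

\noindent(1) $\E_\lambda[\chi]=\lambda\Delta+o(\Delta)$, $\E_\lambda[\chi\chi^\top]=\Delta\mathbf I+o(\Delta)$, and $\E_\lambda[e^{R|\chi|};|\chi|>\epsilon]=o(\Delta)$ for all $R,\epsilon>0$.

\noindent(2) $\displaystyle\int\Big(\sqrt{p_{\lambda'}}-\big(1+\tfrac12(\lambda'-\lambda)\cdot\chi\big)\sqrt{p_\lambda}\Big)^2d\mu_n=o(\Delta)$.
\end{assumption}

Part (1) says that $X$ approximates a Brownian motion with drift $\lambda$. Any other nondegenerate covariance reduces to $\mathbf I$ by a linear change of variables. Part (2) is Le Cam's differentiability in quadratic mean (see \cite[Chapter 7]{vdV}), and says that $\chi$ is asymptotically sufficient. Some coordinates of $X$ may be performance measures with no value to the principal, as in Example \ref{ex:logistic}.

Let $U_A$ and $U_P$ be the utility functions, let $\ell$ be the liquidation function, and put $\Phi:=U_A^{-1}$. We refer to $(\ell,U_P,U_A)$ as the \emph{preferences}.

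\begin{assumption}\label{as:pref}
The function $\ell\in C^2(\R^d)$ has bounded first and second derivatives. The functions $U_P,\Phi\in C^2(\R)$ have positive derivatives, and $0\le-U_P''\le KU_P'$ and $0\le\Phi''\le K\Phi'$ for some $K>0$. Moreover, one of the following holds:

\noindent(I) $1/K\le\Phi'\le K$, $\ U_P\le0$, and $U_P'(-\infty)=\infty$.

\noindent(II) $U_P(s)=s$, $\ \Phi\ge0$, and $\Phi'(+\infty)=\infty$.
\end{assumption}

Case (I) consists of the utilities of \cite{QQ} with $U_P'(-\infty)=\infty$, and allows exponential $U_P$. Case (II) allows $U_A=\log$.

Fix liability bounds $M_n\in(0,\infty]$ with $M_n\to\infty$. A \emph{contract} is a measurable function $\xi$ of the $n$ signals such that $U_A(\xi)$ is bounded and $U_A(\xi)\ge-M_n$. No common upper bound is imposed. A \emph{strategy} $\Lambda=(\lambda_k)_{0\le k<n}$ specifies each $\lambda_k\in A$ as a measurable function of the first $k$ signals. It is an \emph{optimal response} if it maximizes
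\[
J_A^{\xi;\Lambda}:=\E^\Lambda\Big[U_A(\xi)-\Delta\sum_{k<n}c(\lambda_k)\Big].
\]
For a reservation utility $y$, the principal's value is
\[
u_n(x,y):=\sup\Big\{\E^\Lambda\big[U_P(\ell(X_n)-\xi)\big]:\ \Lambda\text{ is an optimal response to }\xi,\ J_A^{\xi;\Lambda}\ge y\Big\}.
\]

Set $g(x,y):=U_P(\ell(x)-\Phi(y))$. Let $\iota=0$ in case (I) and $\iota=1$ in case (II). For a function $f$ of $(x,y)$, and possibly of $t$, define
\[
f^{[r]}(x,y):=f(x,y-r)+\iota r,\qquad r\in\R .
\]

\begin{lemma}\label{lem:g}
(1) We have $g_y<0$ and $g_{yy}\le0$, the function $\log|g_y|$ is Lipschitz, and
\[
|g_x|+|\nabla^2g|\le C(\iota-g_y),\qquad z\cdot g_{xy}+\tfrac12|z|^2g_{yy}\le C(\iota-g_y)\quad\forall z\in\R^d .
\]
In particular, $g$ and its first two derivatives grow at most exponentially.

\noindent(2) For every $R\ge0$ there is $C_R$ such that $g(x,y)\le C_R(1+|x|)-Ry^+$.

\noindent(3) If $X,Y$ are integrable, $\E|X-x|\le r$ and $\E Y\ge y$, then $\E[g(X,Y)]\le g^{[Cr]}(x,y)$.
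\end{lemma}

\subsection{The associated control problems}\label{sub:control}
Let $\UU\subset\conv A\times\R^d\times[0,\infty)$. A control is a progressively measurable $\UU$-valued process $(\lambda,Z,\kappa)$, on any filtered probability space with a $d$-dimensional Brownian motion $\BB$, such that $\E\int_t^T\kappa\,ds<\infty$ and $\int Z\cdot d\BB$ is a martingale. The state follows
\begin{equation}\label{eq:state}
dx(s)=\lambda(s)\,ds+d\BB(s),\qquad dy(s)=\kappa(s)\,ds+Z(s)\cdot d\BB(s),\qquad (x(t),y(t))=(x,y).
\end{equation}
The \emph{value of $\UU$} is the supremum of $\E[g(x(T),y(T))]$ over all controls, as a function of $(x,y,t)$ with $t\le T$. The generator for $\alpha=(\lambda,z,\kappa)$ is
\[
\LL^\alpha w:=w_t+\tfrac12\Tr[w_{xx}]+z\cdot w_{xy}+\tfrac12|z|^2w_{yy}+\lambda\cdot w_x+\kappa w_y .
\]

The agent's Hamiltonian is $H(z):=\max_{\lambda\in A}\{z\cdot\lambda-c(\lambda)\}$. Following \cite{CPT}, the \emph{continuous-time value} $w^0$ is the value of
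\[
\UU^0:=\{(\lambda,z,c(\lambda)):\ \lambda\in A,\ z\cdot\lambda-c(\lambda)=H(z)\}.
\]

\begin{remark}
In \cite{QQ} the effort set is an orthant, $z=\nabla c(\lambda)$, and the optimal efforts of the regularized problems are shown to stay in a fixed cube. We assume compactness from the start, and we allow every $z$ to which $\lambda$ is a best response.
\end{remark}

A \emph{family of Hamiltonians} is a set $\HH$ of finite convex functions on $\R^d$ such that $H\in\HH$ and $\tilde H\le H$ for all $\tilde H\in\HH$. We denote by $w^\HH$ the value of
\[
\UU(\HH):=\big\{(\lambda,z,z\cdot\lambda-\tilde H(z)):\ \tilde H\in\HH,\ z\in\R^d,\ \lambda\in\partial\tilde H(z)\big\}.
\]
The third entry is the convex conjugate $\tilde H^*(\lambda)\ge H^*(\lambda)$. Hence it is nonnegative and $\lambda\in\conv A$. In this problem the principal chooses both the sensitivity $z$ and the cost function $\tilde H^*$, and the agent best responds.

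\section[Regularity of the limit value]{Regularity of $w^\HH(x,y,t)$}\label{sec:reg}
Fix a family of Hamiltonians $\HH$. A triple in $\UU(\HH)$ is \emph{regular} if it comes from some $\tilde H$ that is differentiable at $z$. A control is \emph{elementary} if it is adapted to $\BB$, is constant on the intervals of a deterministic partition, and takes finitely many values, all regular. Let $\uw$ be the supremum of the payoff over elementary controls.

The next proposition bounds the derivatives of $\uw$ by its marginal value in $y$, as \cite{QQ} does in its setting. We use Krylov's argument from semiconvexity \cite{Kr1} in place of joint concavity.

\begin{proposition}\label{prop:reg}
The function $\uw$ is locally Lipschitz, and $g^{[-C(T-t)]}\le\uw\le g^{[C(T-t)]}$. For each $\delta\in(0,1]$ there is a smooth function $v$ with $\uw\le v\le\uw^{[C\delta]}$, $v_y\le0$, $v_{yy}\le0$, and
\begin{equation}\label{eq:ratio}
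\LL^\alpha v\le0\quad\forall\alpha\in\UU(\HH),\qquad |v_t|+|v_x|+|\nabla^2_{(x,y)}v|\le C(\iota-v_y).
\end{equation}
The constant $C$ does not depend on $\HH$, $T$ or $\delta$. In particular, $\uw\in W^{2,1}_{\infty,loc}$.
\end{proposition}

We will use \eqref{eq:ratio} in the following form. At a given point put
\[
q:=-v_y,\qquad \Gamma(\lambda):=v_t+\tfrac12\Tr[v_{xx}]+\lambda\cdot v_x,\qquad Q(z):=z\cdot v_{xy}+\tfrac12|z|^2v_{yy},
\]
so that $\LL^\alpha v=\Gamma(\lambda)+Q(z)-\kappa q$. Every $z$ occurs in a triple of $\UU^0\subset\UU(\HH)$, and there $\kappa\le\max c$. Hence, for a constant $C_*$ independent of $\HH$, $T$ and $\delta$,
\begin{equation}\label{eq:Q}
|\Gamma(\lambda)|\le C_*(\iota+q),\qquad |v_{yy}|\le C_*(\iota+q),\qquad Q(z)\le C_*(\iota+q)
\end{equation}
for all $\lambda\in\conv A$ and $z\in\R^d$. These bounds allow us to modify $v$ so that it dominates simple upper bounds on the payoff outside a compact set.

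\begin{lemma}\label{lem:test}
Fix $C_1>0$. For each $\delta\in(0,1]$ there are smooth functions $\varphi(x,y,t)$ and $\bar v(x,t)$, $t\in[0,T]$, and a compact set $\KK\subset\R^{d+1}$, with the following properties.

\noindent(1) $\varphi_y\le0$, $\varphi_{yy}\le0$, $\LL^\alpha\varphi<0$ for all $\alpha\in\UU(\HH)$, and
\begin{equation}\label{eq:growth}
\varphi(x,y,t)\le C_Re^{C|x|}-Ry^+\qquad\text{for every }R\ge0.
\end{equation}
(2) $\varphi(\cdot,\cdot,T)\ge g$, and $\varphi\to\uw$ pointwise as $\delta\to0$.

\noindent(3) Each derivative of $\bar v$ of positive order is bounded, $\bar v(x,T)\ge g(x,y)$ for all $y$, and $\bar v_t+\frac12\Tr[\bar v_{xx}]+\lambda\cdot\bar v_x\le0$ for all $\lambda\in\conv A$.

\noindent(4) $\varphi\ge\min\{g^{[C_1]},\bar v+\delta\}$ whenever $(x,y)\notin\KK$.
\end{lemma}

\begin{lemma}\label{lem:verif}
We have $w^\HH=\uw$. In particular, $w^0=w^{\{H\}}$.
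\end{lemma}

\section[Limits of the discrete values]{Limits of $u_n(x,y)$}\label{sec:limit}
For a bounded measurable $\psi:S_n\to[0,\infty)$ define
\[
\phi_\psi(\lambda):=\frac{\E_\lambda[\psi]}{\Delta},\qquad H_\psi(z):=\max_{\lambda\in A}\{z\cdot\lambda-c(\lambda)-\phi_\psi(\lambda)\}.
\]
We call $\psi$ a \emph{fine} if $\psi\le M_n$, and we let $\HH_n$ be the set of all $H_\psi$ with $\psi$ a fine. The functions $H_\psi$ are convex and have a common Lipschitz constant. They also satisfy
\begin{equation}\label{eq:scale}
H_\psi\le H_{\theta\psi}\le\theta H_\psi+(1-\theta)H,\qquad0\le\theta\le1 .
\end{equation}

Give $C(\R^d)$ the topology of locally uniform convergence. We write $\HH_n\to\HH$ if every element of $\HH$ is the limit of a sequence with $n$-th term in $\HH_n$, and every limit point of such a sequence lies in $\HH$. In a separable metric space, every sequence of sets has a subsequence that converges in this sense, and the limit is closed \cite[\S29]{Kur}. Here each limit is a family of Hamiltonians.

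\begin{theorem}\label{thm:limit}
Let Assumption \ref{as:signal} hold and fix a cost $c$. If $\HH_n\to\HH$ along a subsequence, then along that subsequence
\[
u_n(x,y)\longrightarrow w^\HH(x,y,0)
\]
for all $(x,y)$ and all preferences satisfying Assumption \ref{as:pref}.
\end{theorem}

A fine that matters for incentives is levied with vanishing probability, so the principal gains nothing from collecting it. She must still compensate the agent for its expected disutility. This is why it acts as an additional effort cost.

By a diagonal argument, fix $\epsilon_n\to0$ such that the event $G:=\{|\chi|\le\epsilon_n\}$ satisfies
\begin{equation}\label{eq:G}
\sup_{\lambda\in A}\E_\lambda[e^{R|\chi|};G^c]=o(\Delta)\qquad\text{for every }R>0.
\end{equation}
Bounded payments give incentives only through their covariance with $\chi$, in the following sense.

\begin{lemma}\label{lem:suff}
There are $\delta_n\to0$ such that, for all $\lambda,\lambda'\in A$ and all measurable $f:S_n\to[-1,1]$,
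\[
\big|\E_{\lambda'}[f]-\E_\lambda[f]-(\lambda'-\lambda)\cdot\E_\lambda[f\chi]\big|\le\delta_n\big(\Delta+\E_\lambda[f^2]\big).
\]
\end{lemma}

The next proposition is the main step towards Theorem \ref{thm:limit}. In it, $N$ stands for the unexpected change of continuation utility over one period.

\begin{proposition}\label{prop:step}
Suppose that $\HH_n\to\HH$. Let $\varphi$ be smooth and satisfy \eqref{eq:growth}, $\varphi_y<0$, $\varphi_{yy}<0$, and $\LL^\alpha\varphi<0$ for all $\alpha\in\UU(\HH)$. Fix a compact set $\KK$ and $C_2>0$. The following holds for all large $n$. If $(x,y)\in\KK$, $0\le t\le T-\Delta$, $\lambda\in A$, and $N:S_n\to\R$ is bounded and measurable with
\begin{equation}\label{eq:IC}
N\ge-M_n-C_2,\qquad\E_\lambda[N]=0,\qquad\E_{\lambda'}[N]\le(c(\lambda')-c(\lambda))\Delta\quad\forall\lambda'\in A,
\end{equation}
then $\E_\lambda\big[\varphi(x+\chi,\,y+c(\lambda)\Delta+N,\,t+\Delta)\big]\le\varphi(x,y,t)$.
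\end{proposition}

\begin{proof}
Suppose that the conclusion fails along a subsequence. We pass to further subsequences without comment, and assume that $(x,y,t)\to P$ and $\lambda\to\lambda_*$. Write $\E=\E_\lambda$ and $P_n=(x,y+c(\lambda)\Delta,t+\Delta)$, and put $q_n=-\varphi_y(P_n)\to q>0$. Derivatives without an argument are evaluated at $P$. Define
\[
\Theta:=\varphi\big(P_n+(\chi,N,0)\big)-\varphi(P_n)-\varphi_x(P_n)\cdot\chi+q_nN .
\]
The failure of the conclusion gives
\begin{equation}\label{eq:fail}
\E[\Theta]\ge-\Delta\big(\varphi_t+\lambda_*\cdot\varphi_x-qc(\lambda_*)\big)+o(\Delta).
\end{equation}

\textbf{Step 1: a bound on $N$.} By \eqref{eq:growth}, for every $R\ge0$,
\begin{equation}\label{eq:far}
\Theta\le C_Re^{C|\chi|}-RN^+-q_nN^- .
\end{equation}
On $G\cap\{|N|\le1\}$, Taylor's formula, the strict inequality $\varphi_{yy}<0$ and Young's inequality give $\Theta\le C|\chi|^2-2\nu N^2$ for some $\nu>0$. For fixed $\chi$, $\Theta$ is concave in $N$, and it is $O(|\chi|^2)$ at $N=0$. Extending the chords from $N=0$ to $N=\pm1$ therefore yields, for large $n$,
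\begin{equation}\label{eq:near}
\Theta\le C|\chi|^2-\nu\min\{N^2,|N|\}\qquad\text{on }G .
\end{equation}
Use \eqref{eq:near} on $G$, and \eqref{eq:far} with $R=1$ on $G^c$. By \eqref{eq:G} and \eqref{eq:fail},
\begin{equation}\label{eq:energy}
\E\big[\min\{N^2,|N|\}\big]\le C\Delta .
\end{equation}

\textbf{Step 2: decomposition of $N$.} Choose $L_n\to\infty$ so slowly that $L_n\delta_n\to0$ and $L_n\E[|\chi|;G^c]=o(\Delta)$. Write $N=N_1+N_2-F$, where
\[
N_1=N\one_{\{|N|\le L_n\}},\qquad N_2=N\one_{\{N>L_n\}},\qquad F=-N\one_{\{N<-L_n\}} .
\]
For fixed $R$ and large $n$, \eqref{eq:far} and \eqref{eq:near} give
\[
\Theta\le C|\chi|^2+C_Re^{C|\chi|}\one_{G^c}-\tfrac R2N_2 .
\]
Thus $\limsup\E[N_2]/\Delta\le C/R$ by \eqref{eq:fail}. Since $R$ is arbitrary, $\E[N_2]=o(\Delta)$.

Put $G_0=G\cap\{|N|\le\sqrt{\epsilon_n}\}$ and $N_0=N\one_{G_0}$. By \eqref{eq:energy} we may assume that
\[
\E[F]/\Delta\to b\ge0,\qquad\E[N_0\chi]/\Delta\to z\in\R^d .
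\]
The bound \eqref{eq:energy} also gives $\PP_\lambda(G\setminus G_0)\le C\Delta/\epsilon_n$ and $\E[|N|;G\setminus G_0]\le C\Delta/\sqrt{\epsilon_n}$. Since $|\chi|\le\epsilon_n$ on $G$, it follows that
\begin{equation}\label{eq:cov}
\E[\chi\chi^\top;G_0]=\Delta\mathbf I+o(\Delta),\qquad\E[N_1\chi]=z\Delta+o(\Delta).
\end{equation}
Finally, expanding $\E[(N_0-z\cdot\chi)^2]\ge0$ gives $\E[N_0^2]\ge|z|^2\Delta+o(\Delta)$.

\textbf{Step 3: the principal's payoff.} On $G_0$ we expand $\Theta$ to second order, with an error $o(1)(|\chi|^2+N_0^2)$. On $G\setminus G_0$ we have $\Theta\le-(q_n-C/L_n)F$. This follows from \eqref{eq:near} where $F=0$, and from \eqref{eq:far} where $F>0$. On $G^c$ we have $\Theta\le Ce^{C|\chi|}-q_nF$. Adding the three parts and using $\varphi_{yy}<0$,
\[
\E[\Theta]\le\Delta\Big(\tfrac12\Tr[\varphi_{xx}]+z\cdot\varphi_{xy}+\tfrac12|z|^2\varphi_{yy}-qb\Big)+o(\Delta).
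\]
Together with \eqref{eq:fail}, this shows that $\LL^\alpha\varphi(P)\ge0$ for $\alpha:=(\lambda_*,z,c(\lambda_*)+b)$.

\textbf{Step 4: the agent's incentives.} Apply Lemma \ref{lem:suff} to $N_1/L_n$. We have $\E[N_1^2]\le CL_n\Delta$ and $\E[N_1]=\E[F]-\E[N_2]=b\Delta+o(\Delta)$. With \eqref{eq:cov} we obtain, uniformly in $\lambda'$,
\[
\E_{\lambda'}[N_1]=\big(b+(\lambda'-\lambda_*)\cdot z\big)\Delta+o(\Delta).
\]
Since $N\ge N_1-F$, the last condition in \eqref{eq:IC} now gives
\[
H_F(z)\le z\cdot\lambda_*-c(\lambda_*)-b+o(1).
\]
Testing the definition of $H_F$ with $\lambda$ gives $H_F(z')\ge z'\cdot\lambda_*-c(\lambda_*)-b+o(1)$ for every $z'$. By the Arzel\`a--Ascoli theorem, $H_F$ converges to some $\tilde H$. The two inequalities show that $\lambda_*\in\partial\tilde H(z)$ and $z\cdot\lambda_*-\tilde H(z)=c(\lambda_*)+b$.

The function $\theta_nF$ is a fine for $\theta_n=(1+C_2/M_n)^{-1}\to1$. Hence $\tilde H\in\HH$ by \eqref{eq:scale}, and $\alpha\in\UU(\HH)$. Then $\LL^\alpha\varphi(P)<0$, which contradicts Step 3.
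\end{proof}

\section[Convergence to the continuous-time value]{Convergence to $w^0(x,y,t)$}\label{sec:LF}
For a finitely supported probability measure $\pi$ on $A$, let $p_\pi=\int p_{\lambda}\,\pi(d\lambda)$. Let $A(\lambda',\epsilon)$ be the set of efforts at distance at most $\epsilon$ from $\lambda'$. Define
\[
D_n(\epsilon):=\sup_{\lambda,\lambda'\in A}\ \inf_{\operatorname{supp}\pi\subset A(\lambda',\epsilon)}\ \int\big(p_\pi-e^\epsilon p_\lambda\big)^+d\mu_n .
\]
We use the convention $\infty\cdot0=0$.

\begin{theorem}\label{thm:LF}
Under Assumption \ref{as:signal}, the following are equivalent.

\noindent(i) $u_n(x,y)\to w^0(x,y,0)$ for every cost, all preferences satisfying Assumption \ref{as:pref}, and all $(x,y)$.

\noindent(ii) $nM_nD_n(\epsilon)\to0$ for every $\epsilon>0$.
\end{theorem}

\begin{remark}
If $A$ is finite, then $\pi$ is the point mass at $\lambda'$ for small $\epsilon$. Moreover,
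\[
(1-e^{-\epsilon})\,\PP_{\lambda'}(p_{\lambda'}>e^{2\epsilon}p_\lambda)\le\int(p_{\lambda'}-e^\epsilon p_\lambda)^+d\mu_n\le\PP_{\lambda'}(p_{\lambda'}>e^\epsilon p_\lambda).
\]
Hence (ii) takes the form stated in the introduction. For infinite $A$, the mixture accounts for an agent who escapes a fine by changing his deviation slightly.
\end{remark}

The role of (ii) is that every fine $\psi$ satisfies
\begin{equation}\label{eq:flat}
\min_{A(\lambda',\epsilon)}\phi_\psi\le e^\epsilon\phi_\psi(\lambda)+\frac{M_nD_n(\epsilon)}{\Delta}\qquad\forall\lambda,\lambda'\in A,
\end{equation}
as one sees by integrating $\psi$ against $p_\pi-e^\epsilon p_\lambda$. Under (ii), therefore, fines cannot discriminate between efforts in the limit. For the converse, we use a minimax theorem to find a fine that does discriminate, and then construct preferences in case (II) for which it is strictly useful.

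When the cost and the preferences are fixed, some discrimination can be tolerated. For $\rho\ge0$, consider the condition
\begin{equation}\label{eq:Lrho}
nM_n\sup_{\lambda,\lambda'\in A}\int\big(p_{\lambda'}-e^{\epsilon+\rho|\lambda'-\lambda|}p_\lambda\big)^+d\mu_n\longrightarrow0\qquad\text{for every }\epsilon>0 .
\end{equation}
When $A$ and $c$ are convex, $\partial c$ denotes the subdifferential of $c$ extended by $+\infty$ outside $A$.

\begin{theorem}\label{thm:threshold}
Let $A$ and $c$ be convex, and let Assumption \ref{as:pref} hold in case (I). There is $\rho_0>0$, depending only on $A$, $c$ and the preferences, such that Assumption \ref{as:signal} and condition \eqref{eq:Lrho} with $\rho=\rho_0$ imply $u_n(x,y)\to w^0(x,y,0)$ for all $(x,y)$. One can take $\rho_0=1/(3C_*)$, with $C_*$ as in \eqref{eq:Q}.
\end{theorem}

For Gaussian signals all three theorems become explicit.

\begin{corollary}\label{cor:gauss}
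Let the signal be $\chi\sim\mathcal N(\lambda\Delta,\Delta\mathbf I)$, and let Assumption \ref{as:pref} hold.

\noindent(1) The conditions of Theorem \ref{thm:LF} hold if and only if $\log M_n=o(n)$.

\noindent(2) If $A$ and $c$ are convex and $2\Delta\log M_n\to\rho^2$ with $0<\rho<\infty$, then $u_n$ converges to the value at time $0$ of
\[
\UU_\rho:=\Big\{\Big(\lambda,\,z,\,c(\lambda)+\tfrac1\rho\dist(z,\partial c(\lambda))\Big):\ z\in\R^d,\ \partial c(\lambda)\ne\emptyset\Big\}.
\]
In case (I), this value equals $w^0$ whenever $\rho\le\rho_0$.
\end{corollary}

\begin{example}[Random walks]\label{ex:walk}
Let $\zeta$ be a bounded random vector with mean zero and covariance $\mathbf I$ on a probability space $(S,\mu)$. For large $n$ take $\chi=\sqrt\Delta\,\zeta$ and $p_\lambda=1+\lambda\cdot\chi$. This includes multinomial signals of the kind used in \cite{HS}. Assumption \ref{as:signal} follows from Taylor's formula. The likelihood ratios tend to $1$ uniformly, so $D_n(\epsilon)=0$ for large $n$. Hence $u_n\to w^0(\cdot,\cdot,0)$, even with unlimited liability.
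\end{example}

\begin{example}[A rare alarm]
Let $M_n<\infty$, and add to Example \ref{ex:walk} an independent alarm that rings with probability $\Delta\phi(\lambda)/\sqrt{M_n}$ in each period. Here $\phi>0$ is continuous and not constant. This changes each $\sqrt{p_\lambda}$ by $o(\sqrt\Delta)$ in $L^2$, so Assumption \ref{as:signal} still holds. With probability tending to one, the alarm never rings. Yet the fine $\sqrt{M_n}$ on the alarm has $\phi_\psi=\phi$. By \eqref{eq:flat}, the conditions of Theorem \ref{thm:LF} fail.
\end{example}

\begin{example}[Logistic noise]\label{ex:logistic}
Let effort $a$ lie in a compact interval, and let output increase by $\sqrt\Delta\,s$, where $s=a\sqrt\Delta+\zeta$. Suppose that $\zeta$ has the standardized logistic density $e^{-V}$, so that $V'$ and $V''$ are bounded. Its Fisher information is $I=\E[V'(\zeta)^2]=\E[V''(\zeta)]>1$, and $\E[\zeta V'(\zeta)]=1$. These identities give Assumption \ref{as:signal}(1) for
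\[
\chi=\sqrt\Delta\Big(s,\frac{V'(s)-s}{\sqrt{I-1}}\Big),\qquad\lambda=\big(a,a\sqrt{I-1}\big).
\]
The log-likelihood ratio is $(\lambda'-\lambda)\cdot\chi+O(\Delta)=(a'-a)\sqrt\Delta\,V'(s)+O(\Delta)$, uniformly in $s$. Hence Assumption \ref{as:signal}(2) and condition (ii) hold, for any $M_n$. The limit is the Brownian model with one additional signal, which carries the excess Fisher information. This agrees with the finding of \cite{SS}.
\end{example}

\section{Conclusion}\label{sec:concl}
Under Assumptions \ref{as:signal} and \ref{as:pref}, with a compact effort set and liability bounds tending to infinity, the continuous-time model omits exactly one instrument of the discrete problem: fines on rare events, which act as an additional effort cost. A Lindeberg condition weighted by the liability bound is necessary and sufficient for this instrument to be worthless for all costs and preferences. For a given convex problem in case (I), the second-derivative bounds on the value function give a positive margin within which it remains worthless. We have not treated a fixed liability bound, limits with Poisson news, private signals of the agent, or effort costs that enter the utility as money.

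\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:g}}
We have $-g_y=U_P'\Phi'$, where $U_P'$ is evaluated at $\ell-\Phi$. Both $\log U_P'$ and $\log\Phi'$ are Lipschitz. In case (I) so is $\ell-\Phi$, and in case (II) $U_P'=1$. Thus $\log|g_y|$ is Lipschitz, and $U_P'\le C(\iota-g_y)$ in both cases. The second derivatives are
\[
g_{xx}=U_P''\nabla\ell\nabla\ell^\top+U_P'\nabla^2\ell,\qquad g_{xy}=-U_P''\Phi'\nabla\ell,\qquad g_{yy}=U_P''(\Phi')^2-U_P'\Phi''.
\]
This gives the first bound in (1). Completing the square gives $z\cdot g_{xy}+\frac12|z|^2g_{yy}\le\frac12|U_P''||\nabla\ell|^2$, which is the second.

For (2), in case (I) we use that $U_P(s)\le C_R-KRs^-$ and that $\Phi(y)\ge\Phi(0)+y/K$ for $y\ge0$. In case (II) we use $\Phi(y)\ge Ry^+-C_R$.

For (3), Jensen's inequality gives $\E[g(X,Y)]\le U_P(\ell(x)+Cr-\Phi(y))$. This suffices in case (II). In case (I) we also use $\Phi(y)-Cr\ge\Phi(y-KCr)$. \qed

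\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}
Write $w=\uw$. The increments in \eqref{eq:state} do not depend on the initial state. Hence any inequality that bounds $g$ from above by a nonnegative combination of its translates plus a constant holds for the payoff of each control, and then for $w(\cdot,\cdot,t)$. In particular, $w$ is nonincreasing in $y$.

\textbf{Step 1: estimates in space.} Write $P=(x,y)$. The following hold for $g$, and hence for $w$:
\begin{align}
w(x+e,y)&\le w^{[C|e|]}(x,y),&&e\in\R^d,\label{eq:lipx}\\
(1+Cr)\,w(x,y)&\le w(x,y+r)+Cr\,w(x,y-1),&&0\le r\le1,\label{eq:lipy}\\
w^{[-C|e|^2]}(P)&\le\tfrac12\big(w(P+e)+w(P-e)\big),&&e\in\R^{d+1},\ |e|\le1.\label{eq:semi}
\end{align}
For $g$, the first is Lemma \ref{lem:g}(3), and the second holds because $\log|g_y|$ is Lipschitz. The third follows from Lemma \ref{lem:g}(1) and the inequality $g^{[-r]}\le g-r(\iota-g_y)$.

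\textbf{Step 2: estimates in time.} By It\^o's formula and Lemma \ref{lem:g}(1), for large $C$ the process $g^{[C(T-s)]}(x(s),y(s))$ is a supermartingale under every elementary control. Fix a regular triple of $H$ with $|z|\le1$. Under this constant control, $g^{[-C(T-s)]}(x(s),y(s))$ is a submartingale. Applying these facts on the last $h$ units of time, and shifting time, we obtain
\begin{equation}\label{eq:lipt}
w^{[-Ch]}(\cdot,t)\le w(\cdot,t-h)\le w^{[Ch]}(\cdot,t),\qquad h\ge0 .
\end{equation}
For $t=T$ this is the asserted bound on $w$. With \eqref{eq:lipy} it shows that $w$ is locally Lipschitz in $y$. By \eqref{eq:lipx} and \eqref{eq:lipt}, $w$ is then locally Lipschitz in all variables.

\textbf{Step 3: dynamic programming.} For $\alpha=(\lambda,z,\kappa)$ put $W^\alpha_h=(\lambda h+\BB(h),\kappa h+z\cdot\BB(h))$. Given a partition $t=\tau_0<\dots<\tau_m=T$ and a finite set $\UU'$ of regular triples, the best payoff among the corresponding elementary controls is $V_0$, where
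\begin{equation}\label{eq:rec}
V_m=g,\qquad V_j(P)=\max_{\alpha\in\UU'}\E\big[V_{j+1}(P+W^\alpha_{\tau_{j+1}-\tau_j})\big].
\end{equation}
The functions $V_0$ are continuous and of exponential growth. They increase when the partition is refined or $\UU'$ is enlarged. By Lindel\"of's theorem, $w(\cdot,t)$ is therefore the limit of an increasing sequence of them. Monotone convergence gives, for regular $\alpha$,
\begin{equation}\label{eq:dpp}
w(P,t-h)\ge\E\big[w(P+W^\alpha_h,t)\big].
\end{equation}

\textbf{Step 4: mollification.} Let $w_\delta$ be the convolution of $w$ with a smooth probability density supported in a ball of radius $\delta$, which averages over earlier times only. By \eqref{eq:lipx} and \eqref{eq:lipt}, $w^{[-C\delta]}\le w_\delta\le w^{[C\delta]}$. Put $v:=w_\delta^{[C\delta]}$.

The inequalities \eqref{eq:lipx}, \eqref{eq:semi}, \eqref{eq:lipt} and \eqref{eq:dpp} pass to $v$. Differentiating them gives
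\[
|v_x|+|v_t|\le C(\iota-v_y),\qquad\nabla^2_{(x,y)}v\succeq-C(\iota-v_y)\mathbf I,\qquad\LL^\alpha v\le0\ \text{ for regular }\alpha .
\]
For a finite convex function, $\partial\tilde H(z)$ is the convex hull of the limits of gradients at nearby points \cite[Theorem 25.6]{Roc}. For $\alpha=(\lambda,z,z\cdot\lambda-\tilde H(z))$, the quantity $\LL^\alpha v$ is continuous in $(\lambda,z)$ and affine in $\lambda$. Hence $\LL^\alpha v\le0$ on all of $\UU(\HH)$.

Taking $\alpha\in\UU^0$ with $|z|\to\infty$ gives $v_{yy}\le0$. Taking $\alpha\in\UU^0$ with $z=0$ gives $\Tr[v_{xx}]\le C(\iota-v_y)$. Thus the positive semidefinite matrix $\nabla^2_{(x,y)}v+C(\iota-v_y)\mathbf I$ has trace at most $C(\iota-v_y)$, which proves \eqref{eq:ratio}. None of these constants involves $\HH$, $T$ or $\delta$. Since $v_y$ is locally bounded uniformly in $\delta$, we get $w\in W^{2,1}_{\infty,loc}$. \qed

\section{Proof of Lemmas \ref{lem:test} and \ref{lem:verif}}
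\begin{proof}[Proof of Lemma \ref{lem:test}]
Let $v$ be the function constructed in Appendix \ref{app:reg}.

\textbf{Step 1: the function $\bar v$.} The limit $\uw(x,-\infty,t)$ is finite by Lemma \ref{lem:g}(2). It is globally Lipschitz by \eqref{eq:lipx} and \eqref{eq:lipt}. Up to a constant, $\bar v(x,t):=v(x,-\infty,t)$ is its mollification. Hence $\bar v$ has bounded derivatives, and $\bar v(x,T)\ge g(x,y)$.

As $y\to-\infty$, the derivatives of $v$ converge to those of $\bar v$ by dominated convergence. So the differential inequality in (3) holds whenever $\lambda$ is a best response to some $z$. A best response to $z=m\bar v_x$ maximizes $\lambda\cdot\bar v_x$ over $A$ up to $(\max c)/m$. Letting $m\to\infty$ proves (3).

\textbf{Step 2: the function $\varphi$.} For $t\in[0,T]$ we have $|g|+|v|\le Ce^{C_3(|x|+|y|)}$, with constants independent of $\delta$. Put
\[
\Psi(x,t):=\exp\Big(\beta(T-t)+(C_3+1)\sqrt{1+|x|^2}\Big),
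\]
with $\beta$ so large that $\LL^\alpha\Psi<0$ whenever $\lambda\in\conv A$. Let $r(t)=\delta(1+T-t)$ and $\theta=1-\epsilon$, where $\epsilon\in(0,\delta/2]$ will be chosen small. Define
\[
\varphi(x,y,t):=v\big(x,\theta y-r(t),t\big)+r(t)+\delta\Psi(x,t).
\]
Then $\varphi_y\le0$, $\varphi_{yy}\le0$, and $\varphi\to\uw$ as $\delta\to0$. The bound \eqref{eq:growth} follows from $v\le g^{[C]}$ and Lemma \ref{lem:g}(2).

In the notation of \eqref{eq:Q}, evaluated at $(x,\theta y-r(t),t)$,
\[
\LL^\alpha\varphi<\Gamma(\lambda)+Q(\theta z)-\theta\kappa q-\delta(1+q).
\]
Put $\theta'=\theta(2\theta-1)$, so that $0\le\theta'\le\theta$ and $1-\theta'\le3\epsilon$. Comparing the linear and quadratic terms shows that
\[
Q(\theta z)=\theta'Q(z)+4\theta\epsilon\,Q(z/2).
\]
Since $\kappa q\ge0$, the bounds \eqref{eq:Q} give
\[
\LL^\alpha\varphi<\theta'\LL^\alpha v+(7C_*\epsilon-\delta)(1+q).
\]
This proves (1) when $7C_*\epsilon\le\delta$.

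\textbf{Step 3: behaviour at infinity and at $T$.} As $y\to-\infty$, $(\bar v-v)/\Psi$ decreases to $0$ uniformly in $(x,t)$. This follows from Dini's theorem for bounded $x$, and from the growth of $\Psi$ for large $x$. Choose $\epsilon$ so small that $\bar v-v\le\delta\Psi$ for $y\le-\delta/(2\epsilon)$. Then $\varphi\ge\bar v+\delta$ for $y\le-\delta/\epsilon$, and in particular $\varphi(x,y,T)\ge g(x,y)$ there. For $y\ge-\delta/\epsilon$ we have $\theta y-\delta\le y$, so again $\varphi(x,y,T)\ge g(x,y)$. This proves (2).

Next, $\varphi\ge g(x,\theta y+CT)-\iota CT$. This is at least $g^{[C_1]}(x,y)$ for all $x$ once $y$ is large. Indeed, in case (I) it suffices that $\epsilon y\ge C_1+CT$, and in case (II) we use $\Phi(y-C_1)-\Phi(\theta y+CT)\to\infty$. For $y$ in the remaining bounded interval, the term $\delta\Psi$ gives $\varphi\ge g^{[C_1]}$ when $|x|$ is large. This proves (4).
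\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:verif}]
Clearly $w^\HH\ge\uw$. The horizon is arbitrary, so it suffices to prove the converse at $t=0$. For any control and any stopping time $\tau\le T$, Lemma \ref{lem:g}(3) and Lemma \ref{lem:test}(3) give
\[
\E\big[g(x(T),y(T))\,\big|\,\mathscr F_\tau\big]\le\min\big\{g^{[C_1]}(x(\tau),y(\tau)),\ \bar v(x(\tau),\tau)\big\},
\]
with $C_1$ independent of the control. Take $\varphi$ and $\KK$ for this $C_1$, and let $\tau$ be the exit time from $\KK$, capped at $T$. By Lemma \ref{lem:test}(2) and (4), the payoff is at most $\E[\varphi(x(\tau),y(\tau),\tau)]$. Up to $\tau$, the process $\varphi(x(s),y(s),s)$ is a bounded local supermartingale. So the payoff is at most $\varphi(x,y,0)$, and we let $\delta\to0$.

The last assertion holds because $\UU^0$ contains the regular triples of $H$ and is contained in $\UU(\{H\})$.
\end{proof}

\section{Proof of Lemma \ref{lem:suff}}
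Put $s=(\lambda'-\lambda)\cdot\chi$ and $r=\sqrt{p_{\lambda'}}-(1+s/2)\sqrt{p_\lambda}$. Then $\|r\|_{L^2(\mu_n)}=o(\sqrt\Delta)$ and
\[
p_{\lambda'}-(1+s)p_\lambda=\tfrac14s^2p_\lambda+2r\sqrt{p_\lambda}+sr\sqrt{p_\lambda}+r^2 .
\]
Integrate against $f$. By \eqref{eq:G}, the first term contributes at most
\[
C\epsilon_n\E_\lambda[|f||\chi|]+o(\Delta)\le C\epsilon_n\big(\Delta+\E_\lambda[f^2]\big)+o(\Delta)
\]
in absolute value. By the Cauchy--Schwarz inequality, the second contributes $o(\sqrt\Delta)\,\E_\lambda[f^2]^{1/2}$, and the last two contribute $o(\Delta)$. All bounds are uniform in $f$, $\lambda$ and $\lambda'$. \qed

\section{Proof of Theorem \ref{thm:limit}}
All limits are taken along the given subsequence. By Assumption \ref{as:signal}(1), for each $e\in\R^d$ we have $\E_\lambda[\exp(e\cdot\chi)]\le1+C_e\Delta$ for large $n$. Hence each exponential moment of $|X_n-X_k|$, conditional on the first $k$ signals, is bounded uniformly over strategies and large $n$.

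\textbf{Step 1: continuation utilities.} Let $\Lambda$ be an optimal response to $\xi$ with $J_A^{\xi;\Lambda}\ge y$. For every history $\mathbf s$ of length $k$, define recursively
\[
Y_n=U_A(\xi),\qquad Y_k(\mathbf s)=\E_{\lambda_k(\mathbf s)}[Y_{k+1}(\mathbf s,\cdot)]-c(\lambda_k(\mathbf s))\Delta .
\]
Then $Y$ is a bounded submartingale, $Y_0\ge y$, and $Y_k\ge-M_n-T\max c$ at every history.

Put $N=Y_{k+1}(\mathbf s,\cdot)-Y_k(\mathbf s)-c(\lambda_k)\Delta$. For almost every $\mathbf s$, it satisfies the last two conditions in \eqref{eq:IC} with $\lambda=\lambda_k$. Indeed, if the last one failed for a fixed $\lambda'$ on a set of positive probability, the agent would gain by playing $\lambda'$ on that set and leaving his other decision rules unchanged. By continuity, it is enough to consider countably many $\lambda'$. The first condition holds whenever $(X_k,Y_k)$ lies in a given compact set, with $C_2$ depending on that set.

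\textbf{Step 2: the upper bound.} Let $\mathscr F_k$ be generated by the first $k$ signals. By Lemma \ref{lem:g}(3),
\[
\E^\Lambda[g(X_n,Y_n)\mid\mathscr F_k]\le g^{[C_1]}(X_k,Y_k)
\]
for a constant $C_1$. Take $\varphi$, $\bar v$ and $\KK$ from Lemma \ref{lem:test}. Taylor's formula and Assumption \ref{as:signal}(1) give $\E_\lambda[\bar v(x+\chi,t+\Delta)]\le\bar v(x,t)+o(\Delta)$, uniformly. So for large $n$ the same conditional expectation is also at most $\bar v(X_k,t_k)+\delta$.

Let $\tau$ be the first $k$ with $(X_k,Y_k)\notin\KK$, capped at $n$. By Lemma \ref{lem:test}(2) and (4), the principal's payoff $J$ satisfies $J\le\E^\Lambda[\varphi(X_\tau,Y_\tau,t_\tau)]$.

The function $\varphi-\delta\log(1+e^y)$ satisfies the hypotheses of Proposition \ref{prop:step}. Evaluated along $(X_k,Y_k,t_k)$, it is therefore a supermartingale up to $\tau$, for all large $n$ independently of the contract. Consequently,
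\[
J\le\varphi(x,Y_0,0)+\delta\big(1+\E^\Lambda[Y_\tau^+]\big)\le\varphi(x,y,0)+\delta\big(1+\E^\Lambda[Y_n^+]\big).
\]
Lemma \ref{lem:g}(2) gives $\E^\Lambda[Y_n^+]\le C-J$. Thus $(1+\delta)u_n(x,y)\le\varphi(x,y,0)+C\delta$ for large $n$, with $C$ independent of $\delta$. Letting $\delta\to0$, we obtain $\limsup u_n(x,y)\le\uw(x,y,0)$.

\textbf{Step 3: implementing a regular triple.} Let $\alpha=(\lambda,z,\kappa)$ come from $\tilde H\in\HH$, differentiable at $z$. Choose fines $\psi_n^\alpha$ with $H_{\psi_n^\alpha}\to\tilde H$. By \eqref{eq:scale} we may assume that $\psi_n^\alpha\le M_n-\sqrt{M_n}$ when $M_n<\infty$. Let $\lambda_n^\alpha$ attain the maximum in
\[
h_n^\alpha:=\max_{\lambda'\in A}\Big\{\tfrac1\Delta\E_{\lambda'}\big[z\cdot\chi\one_G-\psi_n^\alpha\big]-c(\lambda')\Big\}.
\]
Then $h_n^\alpha\to\tilde H(z)$ and $\E_{\lambda_n^\alpha}[\psi_n^\alpha]\le C\Delta$. For every $z'$ we have
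\[
H_{\psi_n^\alpha}(z')\ge h_n^\alpha+(z'-z)\cdot\lambda_n^\alpha+o(1).
\]
So all limit points of $\lambda_n^\alpha$ lie in $\partial\tilde H(z)=\{\lambda\}$.

Under $\PP_{\lambda_n^\alpha}$, consider independent copies of
\begin{equation}\label{eq:incr}
\big(\chi,\ z\cdot\chi\one_G-h_n^\alpha\Delta\big).
\end{equation}
By Lindeberg's central limit theorem, the sum of $h/\Delta+O(1)$ copies converges in law to $W_h^\alpha$. Each of its exponential moments stays bounded.

\textbf{Step 4: the lower bound.} Fix a partition of $[0,T]$ and a set $\UU'$ as in \eqref{eq:rec}. Group the periods into blocks with endpoints $\lfloor\tau_j/\Delta\rfloor$. Define $V_j^n$ by the recursion \eqref{eq:rec}, with $W^\alpha$ replaced by the sum of the increments \eqref{eq:incr} over the block. By backward induction and Step 3, the $V_j^n$ have a common exponential bound and converge locally uniformly to $V_j$.

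Let $(X,\tilde Y)$ start from $(x,y)$ and have the increments \eqref{eq:incr}. In each block, $\alpha$ is a maximizer in this recursion at the block's initial state. Let $Y_k$ be $\tilde Y_k$ minus the fines $\psi_n^\alpha$ accumulated so far. Let $\tau$ be the first $k$ with $Y_k<-\sqrt{M_n}/2$, capped at $n$, and offer the contract $\xi=\Phi(Y_\tau)$. The increments of $\tilde Y$ tend to $0$ uniformly, so $Y_\tau$ is bounded and $Y_\tau\ge-M_n$ for large $n$.

Recommend $\lambda_n^\alpha$ before $\tau$, and a costless effort afterwards. By the definition of $h_n^\alpha$, the process
\[
Y_{k\wedge\tau}-\Delta\sum_{j<k}c(\lambda_j)
\]
is a supermartingale under every strategy and a martingale under the recommended one. The recommendation is therefore an optimal response, and it gives the agent utility $y$.

Up to $\tau$, the signals have the same law as if $\lambda_n^\alpha$ were played throughout. Under that law, $g(X_n,\tilde Y_n)$ has mean $V_0^n(x,y)$ and is bounded in $L^2$. Moreover, $\max_k|\tilde Y_k|$ and the total fine have bounded means, so $\PP(\tau<n)\le C/\sqrt{M_n}\to0$.

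On $\{\tau=n\}$ the principal receives $g(X_n,Y_n)\ge g(X_n,\tilde Y_n)$. On $\{\tau<n\}$ she receives at least $g(X_n,0)$, which is bounded in $L^2$. Hence $\liminf u_n(x,y)\ge V_0(x,y)$. Taking the supremum over partitions and sets $\UU'$ gives $\liminf u_n(x,y)\ge\uw(x,y,0)$. Lemma \ref{lem:verif} completes the proof. \qed

\section{Proof of Theorem \ref{thm:LF}}
\textbf{Proof that (ii) implies (i).} Suppose that $\HH_n\to\HH$ along a subsequence, and let $\tilde H=\lim H_{\psi_n}\in\HH$. The numbers $b_n=\min_A\phi_{\psi_n}$ lie in $[0,-H_{\psi_n}(0)]$, so we may assume that $b_n\to b$. Clearly $\tilde H\le H-b$.

Apply \eqref{eq:flat} with $\lambda$ a minimizer of $\phi_{\psi_n}$ and $\lambda'$ a best response to $z$. With $\omega$ the modulus of continuity of $c$, this gives
\[
\tilde H(z)\ge H(z)-\epsilon|z|-\omega(\epsilon)-e^\epsilon b .
\]
Hence $\tilde H=H-b$. Each regular triple of $\HH$ is thus a regular triple of $H$ with $\kappa$ increased by some $b\ge0$. Since $g$ decreases in $y$, Lemma \ref{lem:verif} gives $w^\HH=w^0$. This holds for every convergent subsequence of $\HH_n$, so Theorem \ref{thm:limit} yields (i).

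\medskip\noindent\textbf{Proof that (i) implies (ii).} Suppose that (ii) fails. Then there are $\epsilon,\delta>0$ such that $M_nD_n(\epsilon)\ge2\delta\Delta$ along a subsequence.

\textbf{Step 1: a discriminating fine.} Choose $\lambda_n,\lambda_n'$ for which the infimum in the definition of $D_n(\epsilon)$ is at least $D_n(\epsilon)/2$. We may assume that $\lambda_n\to a$ and $\lambda_n'\to a'$.

The integral in that definition is the maximum of $\int f(p_\pi-e^\epsilon p_{\lambda_n})\,d\mu_n$ over $0\le f\le1$. This expression is affine in each of $f$ and $\pi$, and $f$ ranges over a convex, weak$^*$ compact subset of $L^\infty(\mu_n)$. By the minimax theorem \cite{Sion}, the maximum and the infimum can be exchanged. So there is $f_n:S_n\to[0,1]$ with
\[
\gamma_n:=\min_{\lambda\in A(\lambda_n',\epsilon)}\E_\lambda[f_n]-\E_{\lambda_n}[f_n]\ge(e^\epsilon-1)\E_{\lambda_n}[f_n]+\tfrac12D_n(\epsilon).
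\]
Then $\psi_n:=\delta\Delta f_n/\gamma_n$ is a fine. With $\phi_n=\phi_{\psi_n}$ and $b=\delta/(e^\epsilon-1)$,
\begin{equation}\label{eq:disc}
\phi_n(\lambda_n)\le b,\qquad\phi_n\ge\phi_n(\lambda_n)+\delta\quad\text{on }A(\lambda_n',\epsilon).
\end{equation}
In particular, $|a-a'|\ge\epsilon$.

\textbf{Step 2: the cost and the preferences.} Put $y_1=(\delta+b)T$ and $z_0=\delta/(2\diam A)$. Let $f\not\equiv0$ be smooth and convex, with $f=0$ on $(-\infty,y_1]$ and $f''$ compactly supported. Define
\[
\bar f(y,t):=\E\big[f(y+z_0\BB_1(T-t))\big],\qquad\eta:=\bar f(0,0)>0,\qquad C_0:=\tfrac12z_0^2\max f''.
\]
Choose $e\in\R^d$ with $e\cdot(a-a')=C_0$. Choose $m_1$ with $m_1\eta>y_1+\exp(y_1)$, and then $m_2\ge m_1|e|$ with $m_2\epsilon/2>\delta+b$. Take $(x,y)=(0,0)$ and
\begin{gather*}
c(\lambda)=\min\big\{m_2|\lambda-a'|,\ \tfrac\delta2+m_2|\lambda-a|\big\},\\
U_P(s)=s,\qquad\ell(x)=m_1\,e\cdot x,\qquad\Phi(y)=\exp(y)+m_1f(y).
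\end{gather*}
These preferences satisfy Assumption \ref{as:pref} in case (II).

\textbf{Step 3: the continuous-time value.} Call $\lambda$ \emph{idle} if $c(\lambda)<\delta/2$. If a best response to $z$ is not idle, comparison with $a'$ gives $|z|\ge z_0$. Under any $\UU^0$-valued control, the drift of $\bar f(y(s),s)$ is therefore
\[
c(\lambda)\bar f_y+\tfrac12(|Z|^2-z_0^2)\bar f_{yy}\ge-C_0\one_{\{\lambda\text{ idle}\}}.
\]
Since $\bar f$ has linear growth and $y(\cdot)$ is of class (D),
\[
\E[f(y(T))]\ge\eta-C_0\,\E\int_0^T\one_{\{\lambda\text{ idle}\}}\,ds .
\]
Every $\lambda$ lies within $c(\lambda)/m_2$ of $a$ or of $a'$, and of $a'$ if it is idle. Hence
\[
e\cdot\lambda+C_0\one_{\{\lambda\text{ idle}\}}\le e\cdot a+c(\lambda)/m_1 .
\]
Finally, $\E[\exp(y(T))]\ge\E[y(T)]=\E\int_0^Tc(\lambda)\,ds$. Combining the last three inequalities,
\begin{equation}\label{eq:w0up}
w^0(0,0,0)\le m_1T\,e\cdot a-m_1\eta .
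\end{equation}

\textbf{Step 4: the limit of the discrete values.} Let $\hat\lambda_n$ minimize $c+\phi_n$. The minimum is at most $\delta/2+\phi_n(\lambda_n)+o(1)$. By \eqref{eq:disc}, for large $n$ it is at most $\delta+b$, and $\hat\lambda_n\notin A(\lambda_n',\epsilon)$. The choice of $m_2$ then forces $|\hat\lambda_n-a|\le(\delta+b)/m_2$.

Pass to a subsequence along which $\HH_n\to\HH$, $H_{\psi_n}\to\tilde H$ and $\hat\lambda_n\to\hat\lambda$. Then $(\hat\lambda,0,-\tilde H(0))\in\UU(\HH)$ and $-\tilde H(0)\le\delta+b$. This constant control has $y(T)\le y_1$. By Theorem \ref{thm:limit}, along this subsequence
\[
\lim u_n(0,0)\ge m_1T\,e\cdot\hat\lambda-\exp(y_1)\ge m_1T\,e\cdot a-y_1-\exp(y_1).
\]
This exceeds the right-hand side of \eqref{eq:w0up}, so (i) fails. \qed

\section{Proof of Theorem \ref{thm:threshold}}\label{app:thr}
Suppose that $\HH_n\to\HH$ along a subsequence. By Theorem \ref{thm:limit}, it suffices to show that $w^\HH\le w^0$.

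\textbf{Step 1: the price of incentives.} Assume \eqref{eq:Lrho} for some $\rho$. Let $(\lambda,z,\kappa)$ be a regular triple coming from $\tilde H=\lim H_{\psi_n}$. The maximizers $\lambda_n$ in $H_{\psi_n}(z)$ converge to $\nabla\tilde H(z)=\lambda$. Hence $\phi_{\psi_n}(\lambda_n)\to b:=\kappa-c(\lambda)\ge0$.

By \eqref{eq:Lrho}, $\limsup\phi_{\psi_n}(\lambda')\le be^{\rho|\lambda'-\lambda|}$ for each $\lambda'\in A$. So $\lambda$ minimizes the convex function
\[
\lambda'\mapsto c(\lambda')+be^{\rho|\lambda'-\lambda|}-z\cdot\lambda'
\]
over $A$. By the sum rule for subdifferentials, there is $z'$ such that
\begin{equation}\label{eq:price}
z'\in\partial c(\lambda),\qquad|z-z'|\le\rho b,\qquad\kappa=c(\lambda)+b .
\end{equation}

\textbf{Step 2: the price is too high.} Let $\rho=1/(3C_*)$. Let $v$ be given by Proposition \ref{prop:reg} for the family $\{H\}$, and recall that $\iota=0$. We claim that, at every point,
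\begin{equation}\label{eq:claim}
\Gamma(\lambda)+Q(z)-(c(\lambda)+b)q\le0 .
\end{equation}
By \eqref{eq:Q}, this is clear if $b\ge2C_*$ or $Q(z)\le-C_*q$.

Otherwise $|z-z'|\le1$ and $\sup Q-Q(z)\le2C_*q$. The function $Q$ is bounded above and has Hessian $v_{yy}\mathbf I$, so
\[
|\nabla Q(z)|^2=2|v_{yy}|\big(\sup Q-Q(z)\big)\le4C_*^2q^2 .
\]
It follows that
\[
Q(z)-Q(z')\le2C_*q|z-z'|+\tfrac12C_*q|z-z'|^2\le3C_*q\rho b=qb .
\]
Since $(\lambda,z',c(\lambda))\in\UU^0$, we also have $\Gamma(\lambda)+Q(z')-c(\lambda)q\le0$. Adding these two inequalities proves \eqref{eq:claim}.

Thus $\LL^\alpha v\le0$ for every regular $\alpha\in\UU(\HH)$. The function $v$ and its derivatives grow at most exponentially, and $v(\cdot,\cdot,T)\ge g$. By It\^o's formula, every elementary control has payoff at most $v(x,y,0)$. Letting $\delta\to0$ and using Lemma \ref{lem:verif}, we obtain $w^\HH(x,y,0)\le w^0(x,y,0)$. \qed

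\section{Proof of Corollary \ref{cor:gauss}}
The log-likelihood ratio is
\begin{equation}\label{eq:LR}
\log(p_{\lambda'}/p_\lambda)=(\lambda'-\lambda)\cdot(\chi-\lambda'\Delta)+\tfrac12|\lambda'-\lambda|^2\Delta ,
\end{equation}
and Assumption \ref{as:signal} follows from Taylor's formula.

Put $\epsilon'=\epsilon/(2\diam A)$. For large $n$, the integral in \eqref{eq:Lrho} is at most
\[
\PP_{\lambda'}\big(\log(p_{\lambda'}/p_\lambda)>\epsilon+\rho|\lambda'-\lambda|\big)\le\exp\Big(-\frac{(\rho+\epsilon')^2}{2\Delta}\Big).
\]
Hence \eqref{eq:Lrho} holds whenever $\limsup2\Delta\log M_n\le\rho^2$. For $\rho=0$, this implies condition (ii) of Theorem \ref{thm:LF}.

Next fix $\lambda\in A$, $b>0$ and $r\in\R^d$, and set
\[
\psi_n:=\frac{b\Delta\,\one_{\{|\chi-r|\le\Delta\}}}{\PP_\lambda(|\chi-r|\le\Delta)} .
\]
Then $2\Delta\log\max\psi_n\to|r|^2$. By \eqref{eq:LR}, $\phi_{\psi_n}(\lambda')\to be^{r\cdot(\lambda'-\lambda)}$ uniformly on $A$. If $\log M_n\ne o(n)$, then for small $r$ the $\psi_n$ are fines along a subsequence. We can choose $r$ so that the limit is not constant on $A$. Then \eqref{eq:flat} shows that (ii) fails. This proves (1).

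For (2), let $\HH_n\to\HH$ along a subsequence. The fines just constructed show that $\HH$ contains the Hamiltonian of the convex function $c(\lambda')+be^{r\cdot(\lambda'-\lambda)}$ whenever $|r|<\rho$. Since $\HH$ is closed, the same is true for $|r|=\rho$.

Given $z'\in\partial c(\lambda)$ and $z\ne z'$, take $b=|z-z'|/\rho$ and $r=(z-z')/b$. Then $\lambda$ is a best response to $z$ for this modified cost. Hence $\UU_\rho\subset\UU(\HH)$. Conversely, by \eqref{eq:price}, which does not involve the preferences, every regular triple of $\HH$ is obtained from a triple of $\UU_\rho$ by weakly increasing $\kappa$. By Lemma \ref{lem:verif}, $w^\HH$ is the value of $\UU_\rho$. This value does not depend on the subsequence, so the whole sequence $u_n$ converges to it. The last assertion follows from Theorem \ref{thm:threshold}. \qed

\end{document}
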